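# Rough Path Norms: Generalization Bounds for Residual Networks Whose Weights Cancel Across Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-norm bounds replace each weight by its absolute value, so they cannot detect cancellation between layers. For a depth-$L$ residual network with weights of size $1/\sqrt L$, they can be exponential in $\sqrt L$. We introduce a *rough path norm*, indexed by $p\ge1$, which sums over depth before taking absolute values. For $p<2$ it is the $p$-variation of the partial sums of the weights.

Consider residual updates $h\mapsto h+W\sigma(h)+b$ with inputs in $[-1,1]^d$, an $\ell_1$-bounded readout, and a bounded activation with enough bounded derivatives. For every $p$, we prove that networks of rough path norm at most $V$ have Rademacher complexity at most $e^{C(1+V^p)}\sqrt{\log(2d)/m}$ on $m$ samples, at every depth and width.

For $1<p<2$ we determine the worst case over bounded activations of Hölder smoothness $\gamma\in[1,2]$. If $\gamma>p$, the rate is $m^{-1/2}$. If $\gamma=p$, it is $m^{-\exp(-\Theta(V^p))}$ for large $V$ and $d=m$. If $\gamma<p$, the complexity does not tend to zero, and the same failure occurs for ReLU. We extend these results to Neural ODEs. For $p<2$ we also bound a class of Transformers with smooth bounded normalization, whose inner weights are bounded and have bounded $p$-variation.

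## 1 Introduction

A bound that explains generalization in very large networks has to measure weights rather than count them. The path norm is a leading candidate for such a measure (Neyshabur et al., 2015; Gonon et al., 2024). Anonymous (2026) recently carried it to continuous depth by propagating the absolute Rademacher complexity of each coordinate through a linear comparison system. The coefficients of that system are entrywise bounds on the weights.

Such bounds remain finite in the deep limit when the layers have size $1/L$. Other scalings are also important. Independent initial weights call for size $1/\sqrt L$ (Marion et al., 2025), and trained weights need not vary smoothly with depth (Cohen et al., 2021). Layers $W_l=\pm I/\sqrt L$ with random signs move the state by a bounded amount when the activation is bounded. Their path norm is nevertheless $(1+L^{-1/2})^L=e^{\Theta(\sqrt L)}$.

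We ask how much of this cancellation a generalization bound can use while remaining independent of depth and width. Our contributions are the following.

- **A path norm that detects cancellation.** For bounded smooth activations, the rough path norm of any order $p$ gives the rate $m^{-1/2}$ at every depth and width (Theorem 1). It stays bounded for the example above, and for networks with learned diffusion coefficients at the scaling $1/\sqrt L$ (Proposition 2).
- **The exact smoothness threshold.** For $1<p<2$, uniform convergence holds for all bounded $C^\gamma$ activations exactly when $\gamma\ge p$. At equality, the exponent of the rate depends on the norm (Theorems 2 and 3). For $p\ge2$, partial sums of weights alone do not suffice even for $\tanh$ (Proposition 1).
- **A comparison method over scales.** We propagate complexity through blocks of layers of all lengths. The method also applies to Neural ODEs and, for $p<2$, to attention with controlled inner weights (Theorems 4 and 5).

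## 2 Related Work

**Generalization bounds for residual networks**

| Authors | Quantity controlled | Remaining factor |
|---|---|---|
| E et al. (2019); Li et al. (2020) | weighted path norm | $\sqrt{\log d/m}$ |
| Gonon et al. (2024) | path norm, ReLU | $\sqrt{(L+\log d)/m}$ |
| Marion (2023) | weights of size $1/L$, Lipschitz in depth | $D^2/m^{1/4}$ |
| Anonymous (2026) | entrywise comparison system | $1/\sqrt m$ |
| Theorem 1 | rough path norm, bounded smooth activation | $\sqrt{\log d/m}$ |

Table 1: $L$ is the depth, $D$ the width, $d$ the input dimension and $m$ the sample size.

The path norms in the table depend only on the magnitudes of the weights. From Anonymous (2026) we take the idea of following absolute Rademacher complexities coordinate by coordinate, with vector contraction for products.

**Generalization bounds for Neural ODEs**

Marion (2023), Verma & Kumar (2025) and Huang et al. (2026) assume bounded weight functions. Hanson & Raginsky (2024) expand the flow in iterated integrals, with bounded controls. Our bound does not require the weights to be small even in $L^1$.

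**Rough paths**

The analytic framework is due to Young (1936) and Lyons (1998), and expansions over trees appear in the branched rough paths of Gubinelli (2010). Our interval-splitting argument follows Davie (2008), who also identified $\gamma=p$ as the threshold for uniqueness of solutions. His non-uniqueness examples inspire our lower bounds.

The closest work is Bayer, Friz & Tapia (2023). They use discrete rough paths with $p\le3$ to bound the sensitivity of a residual network to its input and weights. Stability does not by itself give our bounds. Lipschitz dependence on the input leads to a curse of dimensionality, and covering the weight paths introduces the width. Even at width one, a ball of $1/p$-Hölder paths has entropy of order $\varepsilon^{-p}$, which is too large for the rate $m^{-1/2}$ when $p>2$.

## 3 Rough-Path-Norm Based Rademacher Complexity

### 3.1 Preliminaries

Fix a sample $x_1,\dots,x_m\in[-1,1]^d$. We use the absolute Rademacher complexity

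$$\mathrm{Rad}(\mathcal F)=\frac1m\,\mathbb E_\varepsilon\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\varepsilon_if(x_i)\Big|,$$

and write $|\mathcal F|=\sup_{f,i}|f(x_i)|$. Our lower bounds also hold without the absolute value. For a set of vector-valued functions, both quantities refer to the class of all their coordinates.

Both are monotone, subadditive under sums and unions of classes, and unchanged by taking the closed absolutely convex hull. Also $\mathrm{Rad}(\mathcal F)\le|\mathcal F|$. For a matrix, put

$$\|W\|=\max_a\sum_b|W(a,b)|.$$

Multiplying a class of vectors by arbitrary matrices of norm at most $\eta$ therefore multiplies either quantity by at most $\eta$.

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $p$ and $\sigma$.

### 3.2 Rough path norm

We study residual networks in pre-activation form,

$$h_0=(x,0,\dots,0)\in\mathbb R^D,\qquad h_{l+1}=h_l+W_l\,\sigma(h_l)+b_l,\qquad f_\theta(x)=v^Th_L,\tag{1}$$

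with $\|v\|_1\le1$. We regard $b_l$ as an extra column of $W_l$. This column belongs to a neuron with constant activation $1$ and no incoming weights.

Let $\tau$ be a rooted tree with $|\tau|$ vertices and ordered children. For a neuron $a$ and a labeling $\nu$ of the vertices by neurons, set

$$X^\tau_{st}(a,\nu)=\sum_{\ell}\ \prod_{i\in\tau}W_{\ell(i)}\big(\nu(\mathrm{parent}(i)),\nu(i)\big),\qquad \|X^\tau_{st}\|=\max_a\sum_\nu|X^\tau_{st}(a,\nu)|.$$

The parent of the root is given the label $a$. The sum runs over assignments $\ell$ of layers in $\{s,\dots,t-1\}$ to the vertices, such that each child has a strictly earlier layer than its parent. The first two trees give

$$X_{st}=\sum_{s\le l<t}W_l\qquad\text{and}\qquad\sum_{s\le l'<l<t}W_l(a,b)\,W_{l'}(b,c).$$

Thus we fix a route through the neurons, add its contributions over all depths, and only then take the absolute value.

**Definition.** For $p\ge1$, let

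$$\omega(s,t)=\max_{s=t_0<\dots<t_k=t}\ \sum_{i<k}\ \max_{|\tau|\le p}\|X^\tau_{t_it_{i+1}}\|^{p/|\tau|}.$$

The *rough path norm* is $\|\theta\|_p=\omega(0,L)^{1/p}$. The class $\mathcal F_p(V)$ consists of all networks (1), of any depth and width, with $\|\theta\|_p\le V$.

For $p<2$, only the partial sums $X_{st}$ enter. For every $p$ we have $\|\theta\|_p\le\|\theta\|_1=\sum_l\|W_l\|$, because $\|X^\tau_{st}\|\le(\sum_{s\le l<t}\|W_l\|)^{|\tau|}$.

### 3.3 Lemmas

**Lemma 1 (Contraction).** *Let $\psi:\Omega\subset\mathbb R^k\to\mathbb R$ satisfy $|\psi|\le M$ and $|\psi(y)-\psi(y')|\le\sum_ja_j|y_j-y_j'|$. For any class of $\Omega$-valued tuples with $f_j\in\mathcal F_j$,*

$$\mathrm{Rad}\{\psi(f_1,\dots,f_k)\}\le2\sqrt{2k}\sum_ja_j\mathrm{Rad}(\mathcal F_j)+\frac M{\sqrt m}.$$

The next two lemmas concern a finite family of networks. Each network has states $h_t$ and a function $\omega\ge0$ satisfying $\omega(s,u)+\omega(u,t)\le\omega(s,t)$ for $s\le u\le t$. Sets in braces range over the whole family. Put

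$$\rho(T)=m^{-1/2}+\mathrm{Rad}\{h_t:\omega(0,t)\le T\}.$$

Call an interval $[s,t]$ *$(w,T)$-small* if $\omega(s,t)\le w$ and $\omega(0,t)\le T$.

**Lemma 2 (Sewing of classes).** *Let $\mathcal N$ be either $|\cdot|$ or $\mathrm{Rad}$. Suppose each network has vector-valued functions $R_{st}$ that vanish when $t-s\le1$, and put $\delta R_{sut}=R_{st}-R_{su}-R_{ut}$. Fix $T$. Over $(w,T)$-small intervals $[s,t]$, define*

$$r_k(w)=\mathcal N\{R_{st}:t-s\le k\},\qquad e_k(w)=\mathcal N\{\delta R_{sut}:s\le u\le t,\ u-s\le k\}.$$

*Assume $e_k(w)\le Aw^{1/p}r_k(w)+g(w)$ for all $k\ge1$ and $w\le w_1$, where $g\ge0$. Then there is $w_0=w_0(A,p)>0$ such that*

$$\sup_kr_k(w)\le4\sum_{j\ge0}2^jg(2^{-j}w)\qquad\text{for } w\le\min(w_0,w_1).$$

**Lemma 3 (Growth).** *Suppose $h_{l+1}=h_l+W_l\phi_l$, where $\|W_l\|^p\le\omega(l,l+1)$ and $\mathrm{Rad}\{\phi_l:\omega(0,l)\le T\}\le A\rho(T)$ for all $T$. Suppose that for some $w\in(0,1]$ and all $T\ge T_0$,*

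$$\mathrm{Rad}\{h_t-h_s:[s,t]\text{ is }(w,T)\text{-small}\}\le\rho(T)/2.\tag{2}$$

*Then $\rho(T_0+nw)\le(1+T_0)M^n\rho(T_0)$ for all integers $n\ge0$, where $M>1$ depends only on $A$.*

## 4 Analysis on Residual Neural Networks

**Theorem 1.** *Let $p\ge1$, and suppose $\sigma$ and its first $2\lfloor p\rfloor+1$ derivatives are bounded. Then for every $V\ge0$ and every sample in $[-1,1]^d$,*

$$\mathrm{Rad}(\mathcal F_p(V))\le e^{C(1+V^p)}\sqrt{\frac{\log(2d)}m}.\tag{3}$$

The proof expands a block of layers over trees with at most $\lfloor p\rfloor$ vertices. For a block with $\omega\le w$, the class of remainders has complexity of order $w^{(\lfloor p\rfloor+1)/p}$ relative to that of the states. This exponent exceeds one, so the remainders can be summed over all scales. The contraction constant then compounds only $O(1+V^p)$ times, whatever the depth. All proofs are in Appendix A.

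**Corollary 1.** *Under the assumptions of Theorem 1, let the loss be $K$-Lipschitz with values in $[0,1]$. With probability at least $1-\delta$ over an i.i.d. sample, the gap between expected and empirical risk of every network (1) is at most*

$$Ke^{C(1+\|\theta\|_p^p)}\sqrt{\frac{\log(2d)}m}+3\sqrt{\frac{\log(2(\|\theta\|_p+2)^2/\delta)}{2m}}.$$

**Remark 1.** Theorem 1 covers $\tanh$ and the sigmoid. It covers GELU and softplus on the subclass whose states stay in a fixed interval, since the activation can be modified outside that interval. The constant then depends on the interval.

### 4.1 The smoothness threshold

For $1<\gamma\le2$, write $\sigma\in C_b^\gamma$ if $\sigma$ and $\sigma'$ are bounded and $\sigma'$ is $(\gamma-1)$-Hölder. For $\gamma=1$ we mean bounded and Lipschitz.

**Theorem 2.** *Let $1<p<2$ and $\sigma\in C_b^\gamma$.*

*(a) If $\gamma>p$, then (3) holds.*

*(b) If $\gamma=p$, then, with a constant $C_V$ that may also depend on $V$,*

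$$\mathrm{Rad}(\mathcal F_p(V))\le C_V\Big(\frac{\log(2d)}m\Big)^{\exp(-C(1+V^p))}.$$

**Theorem 3.** *Let $1<p<2$ and $1\le\gamma\le2$. Let $\sigma$ be Lipschitz with $\sigma(z)=\max(z,0)^\gamma$ for $z\le2$, and let $m\ge2$.*

*(a) If $\gamma>p$ and $V\ge4$, some sample with $d=m$ has*
$$\mathrm{Rad}(\mathcal F_p(V))\ge c\min\{1,e^{cV^p}/\sqrt m\}.$$

*(b) If $\gamma=p$ and $V\ge4$, some sample with $d=m$ has*
$$\mathrm{Rad}(\mathcal F_p(V))\ge c\,m^{-\exp(-cV^p)}.$$

*(c) If $\gamma<p$ and $V>0$, then $\mathrm{Rad}(\mathcal F_p(V))\ge c_V>0$ for $d=1$ and every sample of distinct points in $(0,1]$. The constant $c_V$ does not depend on the sample or its size.*

Each space $C_b^\gamma$ contains such an activation. Hence the factor $e^{\Theta(V^p)}$ in Theorem 2(a) and the form of the exponent in Theorem 2(b) cannot be improved in general. Part (c) includes ReLU. For ReLU, no bound on the $p$-variation with $p>1$, however small, gives uniform convergence.

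From $p=2$ onward, the partial sums must be supplemented even for smooth activations.

**Proposition 1.** *Let $\sigma$ be $C^1$ near $0$ with $\sigma'(0)\ne0$. For every $V>0$ and $m$, there is a sample with $d=m$ on which networks (1) realize every vector in $\{0,1\}^m$, while their partial sums $X_{0t}$ have $2$-variation at most $V$.*

### 4.2 Layers of size $1/\sqrt L$

**Proposition 2.** *Let $2<p<3$. Let $\xi_0,\dots,\xi_{L-1}\in[-1,1]^K$ be independent with mean zero, and fix $a_1,\dots,a_K\ge0$ with sum $a$. With probability at least $1-\delta$, every network with*

$$W_l=\frac1{\sqrt L}\sum_k\xi_{lk}M_k+\Delta_l,\qquad\|M_k\|\le a_k,\qquad\sum_l\|\Delta_l\|\le B,$$

*satisfies $\|\theta\|_p\le B+C_p\,a\sqrt{\log(e/\delta)}$.*

Both the diffusion coefficients $M_k$ and the drift $\Delta_l$ may be learned. Theorem 1 then gives the rate $m^{-1/2}$ independently of $L$, $D$ and $K$. The ordinary path norm on this class can be $e^{\Theta(\sqrt L)}$.

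## 5 Analysis on Neural ODEs

Consider

$$\frac{dh}{dt}=W(t)\sigma(h)+b(t),\qquad f_\theta(x)=v^Th(1),$$

with integrable weights and the initial state and readout of (1). Define $X^\tau_{st}$ and $\|\theta\|_p$ as before, with integrals over time replacing sums over layers and a supremum over partitions.

**Lemma 4.** *Let $\sigma$ be Lipschitz. A Neural ODE with $\|\theta\|_p\le V$ is a pointwise limit of functions in $\mathcal F_p(V+1)$, and of functions in $\mathcal F_p(V)$ if $p<2$.*

**Theorem 4.** *Under their respective assumptions on $p$ and $\sigma$, Theorems 1, 2 and 3 hold for the class of Neural ODEs of arbitrary width with $\|\theta\|_p\le V$, and for its pointwise closure.*

For example, take $W(t)=\sqrt\lambda\,(M_1\cos\lambda t+M_2\sin\lambda t)$ with fixed nonzero matrices. Then $\int_0^1\|W\|\,dt$ grows like $\sqrt\lambda$. The first two tree integrals are $O(|t-s|^{1/2})$ and $O(|t-s|)$ uniformly in $\lambda$, so $\|\theta\|_2$ stays bounded.

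## 6 Analysis on Attention Blocks and Transformers

Let $H_l\in\mathbb R^{n\times D}$ hold $n$ tokens, where $H_0$ is an input in $[-1,1]^{n\times d}$ padded with zeros. We normalize entrywise by $U_l=\sigma(H_l)$ and set

$$H_{l+1}=H_l+\mathrm{softmax}(U_lQ_lU_l^T)\,U_lP_l^T+\sigma(U_lK_l^T)\,W_l^T.$$

The output is a linear functional of $H_L$ with $\ell_1$ norm at most one. Write $\|Q\|_1$ for the entrywise $\ell_1$ norm, and put $Q_L=Q_{L-1}$ and $K_L=K_{L-1}$. Give an interval $[s,t]$ the size

$$\Big\|\sum_{s\le l<t}P_l\Big\|+\Big\|\sum_{s\le l<t}W_l\Big\|+\|Q_t-Q_s\|_1+\|K_t-K_s\|.$$

Let $\omega(s,t)$ be the largest sum of $p$-th powers of sizes over partitions of $[s,t]$.

**Theorem 5.** *Let $1<p<2$ and let $\sigma,\sigma',\sigma''$ be bounded. The class of these Transformers, of any depth and width, with $\|Q_l\|_1,\|K_l\|\le q$ and $\omega(0,L)\le V^p$ has Rademacher complexity at most*

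$$e^{C(1+V^p)}\sqrt{\frac{\log(2nd)}m},\qquad C=C(p,q,\sigma).$$

The outer weights $P_l,W_l$ enter through their partial sums and may oscillate. The inner weights $Q_l,K_l$ must themselves have bounded $p$-variation.

## 7 Conclusion

Cancellation across depth can be used in a generalization bound without losing independence of width or the rate $m^{-1/2}$. For $1<p<2$, the smoothness of the activation determines how much cancellation can be used in the worst case.

The results have three limitations. The constants are not optimized, so we claim no numerical improvement when weights do not cancel. The norm ignores cancellation across neurons, so it still grows with width for dense Gaussian weights of variance $1/(LD)$. For $p\ge2$, we have not determined the least smoothness required.

## A Proofs

There are finitely many sign vectors, so the complexity of a class is the supremum over its finite subclasses. In the upper bounds we therefore work with a finite family of networks, for which $\rho(T)<\infty$.

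### Proof of Lemma 1

Maurer's inequality (2016) states that if $|\psi(y)-\psi(y')|\le\|F(y)-F(y')\|_2$, then

$$\mathbb E\sup_f\sum_i\varepsilon_i\psi(f(x_i))\le\sqrt2\,\mathbb E\sup_f\sum_{i,j}\varepsilon_{ij}F_j(f(x_i)),$$

where all signs are independent. Take $F_j(y)=\sqrt k\,a_jy_j$ and put $Z_f=\sum_i\varepsilon_i\psi(f(x_i))$. This gives

$$\mathbb E\sup_fZ_f\le m\sqrt{2k}\sum_ja_j\mathrm{Rad}(\mathcal F_j).$$

For a fixed tuple $f^0$ in the class,

$$\sup_f|Z_f|\le|Z_{f^0}|+\sup_f(Z_f-Z_{f^0})+\sup_f(Z_{f^0}-Z_f).$$

By symmetry, the right side has expectation at most $M\sqrt m+2\,\mathbb E\sup_fZ_f$. ∎

### Proof of Lemma 2

Let $[s,t]$ be $(w,T)$-small with $2\le t-s\le k$. Choose the largest $u\in\{s,\dots,t-1\}$ with $\omega(s,u)\le w/2$. Either $u+1=t$ or $\omega(s,u+1)>w/2$. In both cases $\omega(u+1,t)\le w/2$. Since $R_{u,u+1}=0$,

$$R_{st}=R_{su}+R_{u+1,t}+\delta R_{sut}+\delta R_{u,u+1,t}.$$

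The split point depends on the network, but each term belongs to one of the classes in the statement. Hence

$$r_k(w)\le2r_{k-1}(w/2)+2Aw^{1/p}r_{k-1}(w)+2g(w).\tag{4}$$

Put

$$F(w)=\sum_{j\ge0}2^jg(2^{-j}w),\qquad\pi(w)=\prod_{j\ge0}\big(1-2A(2^{-j}w)^{1/p}\big)^{-1}.$$

Choose $w_0$ so that all factors are positive and $\pi(w)\le2$ for $w\le w_0$. We claim $r_k\le2\pi F$. This holds for $k=1$. Since $F(w)=g(w)+2F(w/2)$, induction and (4) give

$$r_k(w)\le2\pi(w/2)F(w)+4Aw^{1/p}\pi(w)F(w)=2\pi(w)F(w).\qquad∎$$

### Proof of Lemma 3

Write $\rho_n=\rho(T_0+nw)$. Let $n\ge1$ and $\omega(0,t)\le T_0+nw$. Take the smallest $s$ with $\omega(s,t)\le w$. By (2), the resulting increments $h_t-h_s$ have complexity at most $\rho_n/2$.

If $s=0$, then $h_s$ belongs to the class defining $\rho_0$. Otherwise, let $j\ge1$ satisfy $jw<\omega(s-1,t)\le(j+1)w$, and use $h_s=h_{s-1}+W_{s-1}\phi_{s-1}$.

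- If $j<n$, then $\omega(0,s-1)\le T_0+(n-j)w$ and $\|W_{s-1}\|\le j+1$.
- If $j\ge n$, then $\omega(0,s-1)\le T_0$ and $\|W_{s-1}\|\le(1+T_0)(n+1)$.

Put $\tilde\rho_0=(1+T_0)\rho_0$ and $\tilde\rho_i=\rho_i$ for $i\ge1$. Sum over the cases, treating all $j\ge n$ as one case. We obtain

$$\rho_n\le\frac{\rho_n}2+(2+A)\sum_{j=1}^n(j+1)\tilde\rho_{n-j}.$$

Choose $M$ with $2(2+A)\sum_{j\ge1}(j+1)M^{-j}\le1$. Induction gives $\rho_n\le M^n\tilde\rho_0$. ∎

### Proof of Theorem 1

Let $N=\lfloor p\rfloor$. Write $\sigma_a$ for the activation of neuron $a$, which is either $\sigma$ or the constant $1$.

**Step 1: expansion of a block.** Let $\Phi^\lambda_{st}$ apply layers $s,\dots,t-1$ with all weights multiplied by $\lambda$. Then

$$\Phi^\lambda_{st}(h)_a=h_a+\lambda\sum_{s\le l<t}\sum_bW_l(a,b)\,\sigma_b\big(\Phi^\lambda_{sl}(h)_b\big).\tag{5}$$

If $c(i)$ is the number of children of vertex $i$, define

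$$G^\lambda_{st}(h)_a=\sum_{|\tau|\le N}\lambda^{|\tau|}\sum_\nu X^\tau_{st}(a,\nu)P_{\tau,\nu}(h),\qquad P_{\tau,\nu}(h)=\prod_{i\in\tau}\frac{\sigma_{\nu(i)}^{(c(i))}(h_{\nu(i)})}{c(i)!}.$$

For each fixed network, locally uniformly in $h$,

$$\Phi^\lambda_{st}(h)=h+G^\lambda_{st}(h)+O(\lambda^{N+1}).\tag{6}$$

To see this, induct on the order of expansion in (5) and expand $\sigma_b$ around $h_b$. The $c$-th power of the increment supplies an ordered list of $c$ subtrees, all using layers earlier than $l$.

Set $R_{st}=h_t-h_s-G^1_{st}(h_s)$. On a single layer only the one-vertex tree contributes, so $R_{st}=0$ for $t-s\le1$. For $s\le u\le t$, put

$$y^\lambda=h_s+G^\lambda_{su}(h_s),\qquad E(\lambda)=G^\lambda_{su}(h_s)+G^\lambda_{ut}(y^\lambda)-G^\lambda_{st}(h_s).$$

Since $h_u=y^1+R_{su}$,

$$\delta R_{sut}=\big[G^1_{ut}(y^1+R_{su})-G^1_{ut}(y^1)\big]+E(1).\tag{7}$$

Equation (6) and the identity $\Phi^\lambda_{st}=\Phi^\lambda_{ut}\circ\Phi^\lambda_{su}$ give $E(\lambda)=O(\lambda^{N+1})$. The first and last terms of $E$ are polynomials of degree at most $N$ in $\lambda$. Therefore

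$$E(1)=\int_0^1\frac{(1-\lambda)^N}{N!}\,\partial_\lambda^{N+1}\big[G^\lambda_{ut}(y^\lambda)\big]\,d\lambda.\tag{8}$$

**Step 2: the Taylor remainder.** Fix $T$ and $w\le1$, and write $\rho=\rho(T)$ and $\eta=w^{1/p}$. All classes below range over $(w,T)$-small intervals, intermediate layers $u$, neurons, and $\lambda\in[0,1]$.

Say that a class has *order $j$* if its supremum is at most $C\eta^j$ and its complexity is at most $C\eta^j\rho$. By Lemma 1 and $\rho\ge m^{-1/2}$, orders add under products. Summing against $X^\tau$ raises the order by $|\tau|$, since $\|X^\tau\|\le\eta^{|\tau|}$.

Lemma 1 shows that $\sigma_a^{(k)}(h_{s,a})$ has order $0$ for $k\le2N$. Thus the coefficient of $\lambda^j$ in $G^\lambda_{su}(h_s)$ has order $j$. It follows that $\mathrm{Rad}\{y^\lambda\}\le C\rho$, and that $\partial_\lambda^jy^\lambda$ has order $j$ for $j\ge1$. Another application of Lemma 1 shows that $\sigma_a^{(k)}(y^\lambda_a)$ has order $0$.

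By the product and chain rules, $\partial_\lambda^jP_{\tau,\nu}(y^\lambda)$ has order $j$ for $j\le N+1$. The number of terms depends only on $N$.

In a nonzero term of (8), at most $|\tau|$ derivatives fall on $\lambda^{|\tau|}$. At least $N+1-|\tau|$ therefore fall on $P_{\tau,\nu}(y^\lambda)$. Integration stays within a multiple of the closed convex hull, so $E(1)$ has order $N+1$.

**Step 3: sewing.** Each $P_{\tau,\nu}$ is $C$-Lipschitz in the maximum norm. For $\mathcal N=|\cdot|$, equation (7) gives

$$e_k(w)\le C\eta\,r_k(w)+C\eta^{N+1}.$$

Since $N+1>p$, Lemma 2 yields $|\{R_{st}\}|\le C\eta^{N+1}$ whenever $w$ is below a constant.

Now take $\mathcal N=\mathrm{Rad}$. The function $(y,z)\mapsto P_{\tau,\nu}(y+z)-P_{\tau,\nu}(y)$ involves at most $2N$ coordinates. As a function of those coordinates, it has one of a bounded number of forms. On $\|z\|_\infty\le C\eta^{N+1}$, it is bounded by $C\eta^{N+1}$, is $C\eta^{N+1}$-Lipschitz in $y$, and is $C$-Lipschitz in $z$. Lemma 1 and (7) give

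$$e_k(w)\le C\eta\,r_k(w)+C\eta^{N+1}\rho.$$

Lemma 2 then gives $\mathrm{Rad}\{R_{st}\}\le C\eta^{N+1}\rho$.

**Step 4: iteration.** The class $\{G^1_{st}(h_s)\}$ has order $1$, so $\mathrm{Rad}\{h_t-h_s\}\le C\eta\rho$. Thus (2) holds for all $T$, with a constant $w$. The other hypotheses of Lemma 3 hold for $\phi_l=(\sigma(h_l),1)$ by Lemma 1.

If $\omega(0,t)=0$, then $h_t=h_0$. The usual bound for the maximum of $2d$ subgaussian variables gives

$$\rho(0)\le m^{-1/2}+\sqrt{2\log(2d)/m}.$$

Lemma 3 gives $\rho(V^p)\le M^{\lceil V^p/w\rceil}\rho(0)$. Outputs lie in the absolutely convex hull of the final coordinates, which proves (3). ∎

### Proof of Corollary 1

For a fixed class and a $K$-Lipschitz loss in $[0,1]$, the standard Rademacher bound (Bartlett & Mendelson, 2002), with scalar contraction, bounds the risk gap by

$$2K\,\mathrm{Rad}(\mathcal F)+3\sqrt{\log(2/\delta)/(2m)}$$

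with probability at least $1-\delta$. Apply it to $\mathcal F_p(j)$ with failure probability $\delta/(j(j+1))$ for each $j\ge1$. Take $j=\lfloor\|\theta\|_p\rfloor+1$ and enlarge $C$. ∎

### Proof of Theorem 2

Keep the notation $\eta,\rho,\phi_l$, and put $R_{st}=h_t-h_s-X_{st}\phi_s$. Then

$$\delta R_{sut}=X_{ut}(\phi_u-\phi_s).\tag{9}$$

For $\mathcal N=|\cdot|$, boundedness and Lipschitz continuity of $\sigma$ give $e_k\le C\eta r_k+C\eta^2$. Since $p<2$, Lemma 2 gives $|\{R_{st}\}|\le C\eta^2$ for small $w$. Hence $|\{h_u-h_s\}|\le C\eta$.

Now take $\mathcal N=\mathrm{Rad}$. For $u-s\le k$,

$$\mathrm{Rad}\{h_u-h_s\}\le r_k(w)+C\eta\rho.\tag{10}$$

On $|z|\le C\eta$, the function $\psi(y,z)=\sigma(y+z)-\sigma(y)$ is bounded by $C\eta$. It is $C$-Lipschitz in $z$ and $C\eta^{\gamma-1}$-Lipschitz in $y$. Lemma 1, (9) and (10) give

$$e_k(w)\le C\eta\,r_k(w)+C\eta^\gamma\rho.\tag{11}$$

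**(a)** If $\gamma>p$, Lemma 2 gives $\mathrm{Rad}\{R_{st}\}\le C\eta^\gamma\rho$. Step 4 of Theorem 1 finishes the proof.

**(b)** Let $\gamma=p$ and $\epsilon=\min(\rho,1)$. Mollify $\sigma$ at scale $\epsilon$ to obtain $\tilde\sigma$ with

$$\|\tilde\sigma'\|_\infty\le C,\qquad\|\tilde\sigma'-\sigma'\|_\infty\le C\epsilon^{p-1},\qquad\|\tilde\sigma''\|_\infty\le C\epsilon^{p-2}.$$

Replacing $\sigma$ by $\tilde\sigma$ changes $\psi$ by at most $C\eta\epsilon^{p-1}\le C\eta\epsilon^{p-2}\rho$. The new function is $C\eta\epsilon^{p-2}$-Lipschitz in $y$. So the last term of (11) may also be taken to be $C\eta^2\epsilon^{p-2}\rho$. Lemma 2 therefore applies with

$$g(w)=Cw\rho\min\{1,(w^{1/p}/\epsilon)^{2-p}\}.$$

In its dyadic sum, $O(1+\log(1/\epsilon))$ terms have size $Cw\rho$, and the rest decay geometrically. Hence

$$\mathrm{Rad}\{h_t-h_s\}\le C\big(w^{1/p}+w(1+\log(1/\epsilon))\big)\rho.$$

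Fix $T_0$ and put $\Lambda=1+\log_+(1/\rho(T_0))$. As $\rho$ is nondecreasing, (2) holds for all $T\ge T_0$ with $w=c/\Lambda$.

Let $\kappa=c/(2\log M)$, and apply Lemma 3 with $n=\lceil\kappa\Lambda/c\rceil$. Since $M^n\le Me^{\Lambda/2}$,

$$\rho(T_0+\kappa)\le C(1+T_0)\max\{\rho(T_0),\rho(T_0)^{1/2}\}.$$

Iterate $k=\lceil V^p/\kappa\rceil$ times, starting from $\rho(0)\le2$. We obtain $\rho(V^p)\le C_V\min(\rho(0),1)^{2^{-k}}$, which proves (b). ∎

### Proof of Theorem 3

By Lemma 4, whose proof is independent of this one, it suffices to construct Neural ODEs. We may use any finite time interval, because rescaling time preserves $p$-variation. The construction first writes a label $y\in\{0,1\}$ into the state at a tiny amplitude and then amplifies it.

**The amplifier.** Put $\epsilon_k=2^{-k}$ and fix integers $0\le k_0\le J$. For $k_0\le k\le J$, use neurons $z_k,z_k'$. Suppose their initial values are

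$$z_k'=-\epsilon_k,\qquad z_k=-\epsilon_k+\epsilon_Jy.\tag{12}$$

Let $(\zeta_k,A_k)$ travel repeatedly around the rectangle

$$(-\epsilon_k,0)\to(\epsilon_k,0)\to(\epsilon_k,\epsilon_k)\to(-\epsilon_k,\epsilon_k)\to(-\epsilon_k,0)$$

at constant speed, with period $\epsilon_k^p$. Set

$$dz_k'=d\zeta_k,\qquad dz_k=d\zeta_k+\sum_j\big(\sigma(z_j)-\sigma(z_j')\big)\,dA_j.$$

The solution is $z_k'=\zeta_k$ and $z_k=\zeta_k+y\,\Gamma$, where

$$\Gamma(0)=\epsilon_J,\qquad d\Gamma=\sum_j\big(\sigma(\zeta_j+\Gamma)-\sigma(\zeta_j)\big)\,dA_j.$$

Freeze loop $k$ permanently at the first time $t_k$ at which $\Gamma=\epsilon_k$. These times are determined by the scalar equation and do not depend on the input. The readout $(z_{k_0}-z_{k_0}')/2$ equals $y\Gamma/2$.

**Its norm.** Over a time interval of length $u$, the integrated weights and biases have row norm at most

$$2\sum_k\min(3\epsilon_k,\,6\epsilon_k^{1-p}u)\le C_0u^{1/p}.$$

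Here we split the sum at $\epsilon_k=u^{1/p}$ and use $p>1$. Running the amplifier for time $t$ thus costs $p$-variation at most $C_0t^{1/p}$, however many loops there are.

**Its growth.** While loop $j$ runs, $\Gamma\le\epsilon_j$. When $A_j$ decreases, $\zeta_j=-\epsilon_j$, so both activations vanish. When $A_j$ increases, $\zeta_j=\epsilon_j$, and convexity on $[0,2]$ gives

$$\sigma(\epsilon_j+\Gamma)-\sigma(\epsilon_j)\ge\epsilon_j^{\gamma-1}\Gamma.$$

Hence $\Gamma$ is nondecreasing, and each period of loop $j$ adds at least $\epsilon_j^\gamma$ to $\log\Gamma$.

Between $t_{k+1}$ and $t_k$, loops $k_0,\dots,k$ are running and $\Gamma$ doubles. Any elapsed time $u$ in this phase satisfies

$$\log2\ge\sum_{j=k_0}^k(u\epsilon_j^{-p}-1)\epsilon_j^\gamma.$$

Since $\sum_j\epsilon_j^\gamma\le2$, the phase ends, and

$$t_k-t_{k+1}\le\frac3{\sum_{j=k_0}^k\epsilon_j^{\gamma-p}}.\tag{13}$$

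**Initialization for (a) and (b).** Take $k_0=0$ and $d=m$. Use the inputs $e_1,\dots,e_n$ with $n\le\min(2^J,m)$, and arbitrary labels $y_i$. The function $\sum_iy_i\sigma(x^{(i)})$ equals $y_i$ at $e_i$ and vanishes at $0$. One linear stage, during which the inputs stay fixed, produces (12) at variation cost at most $2$. For $V\ge4$, we may then run the amplifier for time $t_*=(V/2C_0)^p$.

**(a)** Take $J=\lfloor t_*/3\rfloor$ and $n=\min(2^J,m)$. By (13), $\Gamma$ reaches $1$ within time $3J$. Repeat each $e_i$ exactly $r=\lfloor m/n\rfloor$ times and fill the rest of the sample with zeros. The expected absolute sum of $r$ independent signs is at least $\sqrt{r/2}$. The complexity is therefore at least

$$\frac n{4m}\sqrt{\frac r2}\ge\frac18\sqrt{\frac nm}\ge c\min\{1,e^{cV^p}/\sqrt m\}.$$

**(b)** Take $n=m$, $J=\lceil\log_2m\rceil$ and $k=\lceil Je^{-t_*/3}\rceil$. By (13),

$$t_k\le\sum_{i=k}^{J-1}\frac3{i+1}\le3\log(J/k)\le t_*.$$

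Stop at time $t_k$. Every vector in $\{0,\epsilon_k/2\}^m$ is realized, so the complexity is at least

$$\frac{\epsilon_k}4\ge\frac1{16}\,m^{-\exp(-t_*/3)}.$$

**(c)** Order the sample as $0=x_0<x_1<\dots<x_m\le1$, and put $\epsilon=\epsilon_{k_0}$. At variation cost at most $2\epsilon$, create neurons

$$u_j(x)=\epsilon\big(\sigma(x)-\sigma(x_{j-1})\big),\qquad 1\le j\le m.$$

The matrix $(\sigma(u_j(x_i)))_{i,j}$ is triangular with positive diagonal. Every labeling is therefore a linear combination of its columns. Choose $J\ge k_0$ so large that all $2^m$ coefficient vectors have $\ell_1$ norm at most $\epsilon/\epsilon_J$. We can then produce (12) at an additional cost of at most $2\epsilon$.

By (13), $\Gamma$ reaches $\epsilon$ within time

$$3\sum_{k\ge k_0}\epsilon_k^{p-\gamma}\le C\epsilon^{p-\gamma},$$

regardless of $J$. The total $p$-variation is at most $4\epsilon+C\epsilon^{1-\gamma/p}$. Choose $k_0$, depending only on $V,p,\gamma$, so that this is at most $V$. The complexity is then at least $\epsilon/4$. ∎

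### Proof of Proposition 1

We use the lacunary example going back to Young (1936). On $[0,2\pi]$, let

$$\alpha(t)=\sum_{j=1}^J2^{-j/2}\sin(2^jt),\qquad\beta(t)=\sum_{j=1}^J2^{-j/2}\big(1-\cos(2^jt)\big).$$

Both functions are bounded and $1/2$-Hölder uniformly in $J$, while $\int\alpha\,d\beta=\pi J$. Choose a grid $(t_l)$ whose left Riemann sum $S$ for this integral is at least $J$.

The function $F=\sigma-\sigma(0)$ has a Lipschitz inverse near $0$. Choose $r\in(0,1]$ with $F(r)\ne0$, and take $x_i=re_i$. For small $\epsilon>0$, put

$$A_l=\frac m{F(r)}F^{-1}\Big(\frac{\epsilon\,\alpha(t_l)}m\Big).$$

Given $y\in\{0,1\}^m$, update two neurons $z,o$, starting from zero, by

$$z_{l+1}=z_l+\frac{A_{l+1}-A_l}m\sum_jy_jF(x^{(j)}),\qquad o_{l+1}=o_l+\epsilon'\big(\beta(t_{l+1})-\beta(t_l)\big)F(z_l).$$

On $x_i$ we have $F(z_l)=y_i\epsilon\alpha(t_l)/m$, so the output is $o_L=y_i\epsilon\epsilon'S/m$. The partial sums of the weights have $2$-variation at most $C(\epsilon+\epsilon')$. Fix $\epsilon\le V/(2C)$ and take $J$ so large that $\epsilon'=m/(\epsilon S)\le\epsilon$. ∎

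### Proof of Proposition 2

Put

$$S^k_{st}=L^{-1/2}\sum_{s\le l<t}\xi_{lk},\qquad S^{kk'}_{st}=L^{-1/2}\sum_{s\le l<t}\xi_{lk}S^{k'}_{sl},$$

and

$$N(s,t)=\max\Big\{\sum_ka_k|S^k_{st}|,\ \Big(2\sum_{k,k'}a_ka_{k'}|S^{kk'}_{st}|\Big)^{1/2}\Big\}.$$

The identity $S^{kk'}_{st}=S^{kk'}_{su}+S^{kk'}_{ut}+S^k_{ut}S^{k'}_{su}$ shows that $N(s,t)\le N(s,u)+N(u,t)$.

For martingale differences and $q\ge2$, we have $\|\sum_ld_l\|_{L^q}^2\le(q-1)\sum_l\|d_l\|_{L^q}^2$ (Rio, 2009). With $r=(t-s)/L$, this gives $\|S^k_{st}\|_{L^q}\le\sqrt{qr}$ and $\|S^{kk'}_{st}\|_{L^q}\le qr$. Thus $\|N(s,t)\|_{L^q}\le3a\sqrt{qr}$.

Let $N_j$ be the maximum of $N$ over aligned dyadic intervals of length $2^j$ in $[0,L]$. Then

$$\|N_j\|_{L^q}\le3a\sqrt q\,(2^j/L)^{1/2-1/q}.$$

Every interval splits into aligned dyadic intervals, with at most two of each length. Consequently

$$N(s,t)\le Zr^{1/p},\qquad Z=2\sum_{2^j\le L}N_j(L/2^j)^{1/p}.$$

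Since $p>2$, we have $\|Z\|_{L^q}\le C_pa\sqrt q$ for all $q\ge q_0(p)$. Markov's inequality gives $Z\le C_pa\sqrt{\log(e/\delta)}$ with probability at least $1-\delta$.

Now take any admissible $M_k,\Delta_l$, and put $\beta=\sum_{s\le l<t}\|\Delta_l\|$. The one-vertex sum has norm at most $Zr^{1/p}+\beta$. In the two-vertex sum, the pure terms have norms at most $Z^2r^{2/p}$ and $\beta^2$. Each mixed term has norm at most $\beta Zr^{1/p}$, as one sees by summing the random factor first.

Hence $\|X^\tau_{st}\|^{1/|\tau|}\le Zr^{1/p}+\beta$ for both trees. Minkowski's inequality over any partition gives $\|\theta\|_p\le Z+B$. ∎

### Proofs of Lemma 4 and Theorem 4

Put $\beta(s,t)=\int_s^t\|W\|$, including the bias column. Divide $[0,1]$ into cells on which $\beta\le\epsilon$, and let $W_l$ be the integral of $W$ over cell $l$.

For a fixed ODE and input, the solution is bounded by Gronwall's inequality. It moves by $O(\epsilon)$ within a cell $[s,t]$, so the local Euler error is $O(\epsilon\beta(s,t))$. The discrete Gronwall inequality shows that the networks converge to the ODE as $\epsilon\to0$.

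The one-vertex sums agree exactly with the integrals on grid intervals. This proves the assertion for $p<2$. For a tree with $2\le k\le p$ vertices, the sum omits precisely the configurations in which some parent and child share a cell. Their total norm is at most $k\epsilon\beta(s,t)^{k-1}$.

Since $p(k-1)/k\ge1$, every partition satisfies

$$\sum_i\big(k\epsilon\,\beta(t_i,t_{i+1})^{k-1}\big)^{p/k}\le\big(k\epsilon\,\beta(0,1)^{k-1}\big)^{p/k}\longrightarrow0.$$

By Minkowski's inequality, the discrete rough path norm is at most $V+o(1)$. This proves Lemma 4.

Pointwise closure does not change empirical Rademacher complexity, so the upper bounds in Theorem 4 follow after adjusting constants. The lower bounds were constructed as Neural ODEs. ∎

### Proof of Theorem 5

Constants may now depend on $q$. Flatten $H_l$ into $h_l$. Let $\phi_l$ list the entries of $\mathrm{softmax}(U_lQ_lU_l^T)U_l$ and $\sigma(U_lK_l^T)$. Then $h_{l+1}=h_l+\widetilde W_l\phi_l$, and the partial sums of $\widetilde W_l$ have norm at most $\omega(s,t)^{1/p}$. Identity (9) still holds.

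An attention entry is

$$\frac{n^{-1}\sum_je^{S_{ij}}U_{ja}}{n^{-1}\sum_je^{S_{ij}}},\qquad S_{ij}=\sum_{a,b}Q(a,b)U_{ia}U_{jb},\qquad|S_{ij}|\le C.$$

The denominator is at least $e^{-C}$. Thus each feature is obtained from the entries of $U$ by a bounded number of stages of two kinds:

1. a fixed function of at most two variables, bounded together with its first two derivatives on the relevant box;
2. a linear combination with bounded $\ell_1$ coefficients, which change by at most $\eta$ in $\ell_1$ across a $(w,T)$-small interval.

It follows that $|\{\phi_s\}|\le C$, that $\mathrm{Rad}\{\phi_s\}\le C\rho$, and that

$$\|\phi_u-\phi_s\|_\infty\le C(\|h_u-h_s\|_\infty+\eta).$$

The first application of Lemma 2 in the proof of Theorem 2 therefore gives $|\{h_u-h_s\}|\le C\eta$. Equation (10) also holds.

Fix $k$, restrict to $u-s\le k$, and put $\kappa=r_k(w)+\eta\rho$, with $r_k$ measured in $\mathrm{Rad}$. We claim that every intermediate quantity $f$ satisfies

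$$|\{f_s\}|\le C,\quad\mathrm{Rad}\{f_s\}\le C\rho,\quad|\{f_u-f_s\}|\le C\eta,\quad\mathrm{Rad}\{f_u-f_s\}\le C\kappa.$$

For the entries of $U$, and for a stage $\psi$ of the first kind, apply Lemma 1 to $\psi$ and to $(y,z)\mapsto\psi(y+z)-\psi(y)$. We may extend $\psi$ outside its box with bounded derivatives. The difference is then bounded by $C\eta$, is $C\eta$-Lipschitz in $y$, and is $C$-Lipschitz in $z$.

For a stage of the second kind, use

$$c_u^Tf_u-c_s^Tf_s=c_u^T(f_u-f_s)+(c_u-c_s)^Tf_s.$$

This proves the claim. Equation (9) now gives $e_k(w)\le C\eta\,r_k(w)+C\eta^2\rho$. Since $p<2$, Lemmas 2 and 3 finish the proof as in Theorem 2(a), with $nd$ input coordinates in place of $d$. ∎
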